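# A SHORT PROOF OF POLYAK'S AVERAGING THEOREM

Claude

*Autonomous unpublished manuscript*

A short proof is given of Polyak's formula for the asymptotic error matrix of averaged linear stochastic approximation, under all the original assumptions: a stable matrix, merely uncorrelated noise, and a constant or slowly vanishing step that need not be monotone. The proof uses Bessel's inequality and two telescoping sums. It also yields his theorems on linear regression and on strongly convex optimization. The latter is proved for steps $o(k^{-1/2})$, with independent noise and a quadratic bound on the linearization error of the gradient, both of which the original proof uses tacitly.

## 1. INTRODUCTION

Polyak [1], and independently Ruppert [2], found that averaging a slow stochastic approximation process gives the best possible asymptotic accuracy. We know of three kinds of proof. The first derives the asymptotics of three coupled moment matrices [1]. The second expands the iterates in products of matrices and estimates the resulting weights [3] (see also [4, 5]). The third, and shortest, uses summation by parts and a mean-square bound on the iterates [6, 7]. It needs an extra condition on the steps, and so does not give the theorem of [1] in full.

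We keep the summation by parts, but first multiply the recursion by an arbitrary scalar random variable and take the mean. By Bessel's inequality, the noise becomes a square-summable *deterministic* sequence. One telescoping inequality then replaces the moment equations, the estimates of the weights, and the extra condition, and constant and vanishing steps are treated together.

Summation by parts is taken from [6, 7], and the separation of the nonlinear remainder from [3]. The adapted norm used below is standard, as is dividing a recursion by the step before summing it (see, e.g., [8]). The contribution here is the reduction to a square-summable input, which we have not met in earlier proofs.

The basic result is Theorem 1, whose entire proof is in items 1 and 2 of the Appendix. Theorems 2 and 3 are deduced from the same two lemmas. The numbering agrees with [1]. The separate nonsmooth result, Theorem 4 of [1], is not considered.

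## 2. LINEAR CASE

Let $x^*\in R^N$ be the solution of

$$Ax=b. \tag{1}$$

It is estimated by the method

$$x_{k+1}=x_k-\gamma_ky_k,\qquad y_k=Ax_k-b+\xi_k,\qquad \hat x_k=\frac1k\sum_{j=0}^{k-1}x_j. \tag{2}$$

We write $\mathbf M$ for the mean, $|\cdot|$ for the Euclidean norm, and $\|Z\|_2=(\mathbf M|Z|^2)^{1/2}$. A bar, as in $\bar\xi_k$, denotes the average over the indices $0,\dots,k-1$. The steps $\gamma_k$ are positive and deterministic, and

$$\delta_k=1/\gamma_k-1/\gamma_{k-1}.$$

The assumptions are as follows.

1. All eigenvalues $\lambda_i$ of $A$ have positive real parts.

2. $\mathbf M\xi_k=0$, $\mathbf M\xi_k\xi_k^T=S$, and $\mathbf M\xi_j\xi_k^T=0$ for $j\ne k$.

3. $\mathbf M|x_0|^2<\infty$. The point $x_0$ may depend on the noise.

4. The steps satisfy

$$\delta_k\to0,\qquad \limsup_{k\to\infty}\gamma_k<\bar\gamma=\min_i\,2\operatorname{Re}\lambda_i/|\lambda_i|^2. \tag{3}$$

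Condition (3) includes both cases of [1]. For a constant step $\gamma<\bar\gamma$ we have $\delta_k=0$. For vanishing steps, the requirement $\gamma_k/\gamma_{k+1}=1+o(\gamma_k)$ of [1] says exactly that $\delta_k\to0$, since $\gamma_k/\gamma_{k+1}-1=\gamma_k\delta_{k+1}$.

**THEOREM 1.** Under conditions 1–4, the method (2) satisfies

$$V_k\triangleq\mathbf M(\hat x_k-x^*)(\hat x_k-x^*)^T=k^{-1}A^{-1}S(A^{-1})^T+o(k^{-1}). \tag{4}$$

The proofs are collected in the Appendix. The starting point is the identity

$$\hat x_k-x^*=-A^{-1}\bar\xi_k+A^{-1}\bar y_k. \tag{5}$$

The first term gives exactly the principal part of (4), so everything reduces to showing that $\|\bar y_k\|_2=o(k^{-1/2})$.

Summation by parts expresses $k\bar y_k$ through boundary terms and the sum $\sum_{j<k}\delta_j(x_j-x^*)$. The usual proof bounds this sum term by term, using $\|x_j-x^*\|_2=O(\gamma_j^{1/2})$. It therefore requires

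$$\sum_{j<k}|\delta_j|\gamma_j^{1/2}=o(k^{1/2}) \tag{6}$$

(compare condition AVER3 in [7], where the setting is more general). This holds for monotone steps satisfying (3), but not for all the steps allowed in [1]. For example, if $1/\gamma_k=k^{3/4}+(-1)^kk^{-1/16}$ for $k\ge2$, then (3) holds, while the sum in (6) has order $k^{9/16}$. Our argument needs only $\sum_{j<k}\delta_j^2=o(k)$, which follows from (3).

## 3. STOCHASTIC OPTIMIZATION

To find the minimum point $x^*$ of a function $f$ on $R^N$, consider the method

$$x_{k+1}=x_k-\gamma_k\varphi(y_k),\qquad y_k=\nabla f(x_k)+\xi_k,\qquad \hat x_k=\frac1k\sum_{j=0}^{k-1}x_j. \tag{7}$$

Here and below, $C$ stands for various constants. We assume the following.

1. The function $f$ is twice differentiable, and $\ell I\le\nabla^2f(x)\le LI$ with $\ell>0$. For $H=\nabla^2f(x^*)$,

$$|\nabla f(x)-H(x-x^*)|\le C|x-x^*|^2. \tag{8}$$

2. The $\xi_k$ are independent, identically distributed, and independent of $x_0$. Also, $\mathbf M|x_0|^4<\infty$.

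3. The functions $\psi(a)=\mathbf M\varphi(a+\xi_0)$ and $\psi_2(a)=\mathbf M\varphi(a+\xi_0)\varphi(a+\xi_0)^T$ satisfy, for some $\alpha>0$ and all $a$,

$$\psi(0)=0,\qquad(\psi(a),a)\ge\alpha|a|^2,\qquad|\psi(a)-\psi'(0)a|\le C|a|^2,$$

$$\|\psi_2(a)-\psi_2(0)\|\le C|a|^2,\qquad\mathbf M|\varphi(a+\xi_0)|^4\le C(1+|a|^4).$$

4. $\delta_k\to0$ and $\gamma_k=o(k^{-1/2})$.

**THEOREM 2.** Under these conditions, the method (7) satisfies

$$V_k=k^{-1}H^{-1}DH^{-1}+o(k^{-1}),\qquad D=\psi'(0)^{-1}\psi_2(0)(\psi'(0)^{-1})^T. \tag{9}$$

Suppose in addition that the noise has a density $p$ with finite nonsingular Fisher information $J$, and that $\varphi=-J^{-1}\nabla\ln p$ satisfies condition 3. Then $D=J^{-1}$.

This statement differs from the one printed in [1] in three respects.

First, (8) and condition 2 make explicit what the proof in [1] uses. That proof linearizes the gradient with a quadratic error, takes conditional means as for independent noise, and works with fourth moments of the iterates. Item 5 of the Appendix shows that the theorem is false if (8) is simply omitted.

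Second, the proof in [1] needs $\gamma_k=o(k^{-2/3})$, and the weakening to $o(k^{-1/2})$ is suggested there without proof. For power steps this range has long been known [3, 6, 9]. Item 5 also shows that the exponent $1/2$ cannot be lowered.

Third, the value $D=J$ in [1] is a misprint for $J^{-1}$.

## 4. PARAMETER ESTIMATION

In the regression model $y_k=x_k^T\theta^*+\xi_k$, the vector $\theta^*\in R^N$ is estimated by

$$\theta_{k+1}=\theta_k-\gamma_kx_k(x_k^T\theta_k-y_k),\qquad\hat\theta_k=\frac1k\sum_{j=0}^{k-1}\theta_j. \tag{10}$$

We assume the following.

1. The inputs $x_k$ are independent and identically distributed, with $\mathbf Mx_kx_k^T=B>0$ and $\mathbf M|x_k|^4<\infty$.

2. The $\xi_k$ are uncorrelated, with mean zero and variance $\sigma^2$. The input sequence, the noise sequence, and $\theta_0$ are mutually independent, and $\mathbf M|\theta_0|^2<\infty$.

3. $\delta_k\to0$ and $\gamma_k\to0$.

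**THEOREM 3.** Under these conditions, the method (10) satisfies

$$\mathbf M(\hat\theta_k-\theta^*)(\hat\theta_k-\theta^*)^T=k^{-1}\sigma^2B^{-1}+o(k^{-1}). \tag{11}$$

## 5. NONASYMPTOTIC BEHAVIOR

Under the conditions of Theorem 1, the proof gives, for every $k\ge1$,

$$\mathbf M|\hat x_k-x^*+A^{-1}\bar\xi_k|^2\le Ck^{-2}\Big(1+\gamma_{k-1}^{-1}+\sum_{j=1}^{k-1}\delta_j^2\Big), \tag{12}$$

where $C$ depends on the problem and on the step sequence. Thus the mean-square distance from $\hat x_k$ to the ideal estimate $x^*-A^{-1}\bar\xi_k$ is $O(k^{-2})$ for a constant step. For $\gamma_k=\gamma(k+1)^{-\beta}$ with $0<\beta<1$, it is $O(k^{\beta-2})$.

## APPENDIX

**1. Two lemmas.**

**LEMMA 1.** Let $c>0$, $m\ge1$, and $\delta_j\le c/2$ for $j\ge m$. Suppose that nonnegative numbers $u_j,v_j$ satisfy $u_{j+1}\le(1-c\gamma_j)u_j+\gamma_jv_j$ for $j\ge m$. Then, for $k>m$,

$$\frac{u_k}{\gamma_{k-1}}+\frac c2\sum_{j=m}^{k-1}u_j\le\frac{u_m}{\gamma_{m-1}}+\sum_{j=m}^{k-1}v_j.$$

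*Proof.* Division by $\gamma_j$ gives $u_{j+1}/\gamma_j\le u_j/\gamma_{j-1}-(c-\delta_j)u_j+v_j$. Sum over $j$. ∎

Call a sequence of square-integrable random vectors $\eta_j$ a *Bessel sequence* if there is a constant $K$ such that

$$\sum_j|\mathbf Mw\eta_j|^2\le K\quad\text{for every scalar random variable } w \text{ with }\mathbf Mw^2\le1.$$

Any sequence that is orthogonal ($\mathbf M\eta_i\eta_j^T=0$ for $i\ne j$) and bounded in mean square has this property, by Bessel's inequality applied to each coordinate. So does the sum of two such sequences.

**LEMMA 2.** Let all eigenvalues of $A$ have positive real parts, and let (3) hold. Let

$$\Delta_{j+1}=\Delta_j-\gamma_jz_j,\qquad z_j=A\Delta_j+\eta_j,$$

where $\|\Delta_0\|_2<\infty$ and $\eta_j$ is a Bessel sequence. Then $Z_k=\sum_{j<k}z_j$ satisfies

$$\mathbf M|Z_k|^2\le C\Big(1+\gamma_{k-1}^{-1}+\sum_{j=1}^{k-1}\delta_j^2\Big)=o(k). \tag{A.1}$$

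*Proof.* a) *Choice of a norm.* Fix $g$ with $\limsup\gamma_j<g<\bar\gamma$. Then $|1-g\lambda_i|<1$ for all $i$. Take $q$ with $\max_i|1-g\lambda_i|<q<1$. In the norm $|x|_*=\sum_{n\ge0}q^{-n}|(I-gA)^nx|$ we have $|(I-gA)x|_*\le q|x|_*$. For $0<\gamma\le g$, the matrix $I-\gamma A$ is a convex combination of $I$ and $I-gA$, and hence

$$|(I-\gamma A)x|_*\le(1-c\gamma)|x|_*,\qquad c=(1-q)/g. \tag{A.2}$$

Fix $m\ge1$ such that $\gamma_j\le g$ and $\delta_j\le c/2$ for $j\ge m$. It suffices to consider $k>m$.

b) *Passage to a deterministic recursion.* Let $\mathbf Mw^2\le1$, and put $d_j=\mathbf Mw\Delta_j$, $e_j=\mathbf Mw\eta_j$. Then $d_{j+1}=(I-\gamma_jA)d_j-\gamma_je_j$. By (A.2) and the convexity of the square, for $j\ge m$,

$$|d_{j+1}|_*^2\le\big((1-c\gamma_j)|d_j|_*+\gamma_j|e_j|_*\big)^2\le(1-c\gamma_j)|d_j|_*^2+\gamma_j|e_j|_*^2/c.$$

We have $\sum|e_j|^2\le K$ and $|d_m|\le\|\Delta_m\|_2$. Lemma 1 and the equivalence of norms therefore give

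$$\frac{|d_k|^2}{\gamma_{k-1}}+\sum_{j=m}^{k-1}|d_j|^2\le C, \tag{A.3}$$

with $C$ independent of $k$ and $w$.

c) *Summation by parts.* Since $z_j=(\Delta_j-\Delta_{j+1})/\gamma_j$,

$$Z_k=Y-\frac{\Delta_k}{\gamma_{k-1}}+\sum_{j=m}^{k-1}\delta_j\Delta_j,\qquad Y=Z_m+\frac{\Delta_m}{\gamma_{m-1}}. \tag{A.4}$$

Multiply by $w$ and take the mean. By (A.3) and the Cauchy–Schwarz inequality,

$$|\mathbf MwZ_k|\le\|Y\|_2+C\gamma_{k-1}^{-1/2}+C\Big(\sum_{j=m}^{k-1}\delta_j^2\Big)^{1/2}.$$

Taking for $w$ each nonzero coordinate of $Z_k$, divided by its mean-square norm, gives the inequality in (A.1). Its right side is $o(k)$, because $\delta_j\to0$ and $\gamma_{k-1}^{-1}=\gamma_0^{-1}+\sum_{j=1}^{k-1}\delta_j$. ∎

**2. Proof of Theorem 1.** Lemma 2 with $\Delta_j=x_j-x^*$ and $\eta_j=\xi_j$ gives $\|\bar y_k\|_2=o(k^{-1/2})$. Also, $\mathbf M\bar\xi_k\bar\xi_k^T=S/k$. Multiply (5) by its transpose and take the mean. The cross terms are $o(k^{-1})$ by the Cauchy–Schwarz inequality, and (4) follows. The bound (12) follows from (5) and (A.1). ∎

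**3. Proof of Theorem 2.** Put $\Delta_j=x_j-x^*$, $F_j=f(x_j)-f(x^*)$, $a_j=\nabla f(x_j)$, and $\varphi_j=\varphi(y_j)$. The bounds on $\nabla^2f$ give

$$\ell|\Delta_j|^2\le2F_j\le L|\Delta_j|^2,\qquad2\ell F_j\le|a_j|^2\le2LF_j.$$

a) *Estimation of $u_j=\|F_j\|_2$.* By Taylor's formula,

$$0\le F_{j+1}\le G_j+L\gamma_j^2|\varphi_j|^2/2,\qquad G_j=F_j-\gamma_j(a_j,\varphi_j).$$

If $u_j<\infty$, then conditioning on $x_j$ and using condition 3, we obtain

$$\mathbf M|\varphi_j|^4\le C(1+u_j)^2,\qquad\mathbf MF_j(a_j,\varphi_j)\ge2\alpha\ell u_j^2.$$

The first bound and the Cauchy–Schwarz inequality give $\mathbf M(a_j,\varphi_j)^2\le Cu_j(1+u_j)$. Hence

$$\|G_j\|_2^2\le u_j\big[(1-4\alpha\ell\gamma_j)u_j+C\gamma_j^2(1+u_j)\big].$$

The inequality $\sqrt{st}\le(s+t)/2$ and the triangle inequality now yield

$$u_{j+1}\le(1-2\alpha\ell\gamma_j)u_j+C\gamma_j^2(1+u_j).$$

Since $u_0<\infty$, all $u_j$ are finite, and for large $j$

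$$u_{j+1}\le(1-\alpha\ell\gamma_j)u_j+C\gamma_j^2. \tag{A.5}$$

As $\sum_{j<k}\gamma_j=o(k^{1/2})$, Lemma 1 gives

$$\sum_{j<k}u_j=o(k^{1/2}),\qquad u_k=o(\gamma_{k-1}k^{1/2})\to0. \tag{A.6}$$

b) *Linearization.* Let $A=\psi'(0)H$. By condition 3, the symmetric part of $\psi'(0)$ is at least $\alpha I$. If $Az=\lambda z$ for a complex vector $z\ne0$, then

$$(\operatorname{Re}\lambda)\,z^*Hz=\operatorname{Re}\big[(Hz)^*\psi'(0)Hz\big]>0,$$

so $\operatorname{Re}\lambda>0$. Write

$$\varphi_j=A\Delta_j+\eta_j+r_j,\qquad\eta_j=\varphi_j-\psi(a_j),\qquad r_j=\psi(a_j)-A\Delta_j.$$

By (8) and condition 3, $|r_j|\le C|\Delta_j|^2$, so $\|r_j\|_2\le Cu_j$. The $\eta_j$ are martingale differences, hence orthogonal. Since $u_j\to0$, we have $\|a_j\|_2\to0$ and $\|\psi(a_j)\|_2=\|A\Delta_j+r_j\|_2\to0$. Consequently,

$$\mathbf M\eta_j\eta_j^T=\mathbf M\psi_2(a_j)-\mathbf M\psi(a_j)\psi(a_j)^T\to\psi_2(0).$$

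c) *Removal of the remainder.* Define $\rho_0=0$ and $\rho_{j+1}=(I-\gamma_jA)\rho_j-\gamma_jr_j$. By (A.2), the numbers $s_j=(\mathbf M|\rho_j|_*^2)^{1/2}$ satisfy $s_{j+1}\le(1-c\gamma_j)s_j+C\gamma_ju_j$ for large $j$. Lemma 1 and (A.6) give $\|\bar\rho_k\|_2=o(k^{-1/2})$.

The sequence $\Delta_j-\rho_j$ satisfies the recursion of Lemma 2 with noise $\eta_j$. Therefore

$$\|\hat x_k-x^*+A^{-1}\bar\eta_k\|_2=o(k^{-1/2}).$$

Since $k\,\mathbf M\bar\eta_k\bar\eta_k^T\to\psi_2(0)$, formula (9) follows as in item 2.

d) *The optimal $\varphi$.* Finite Fisher information means, as usual, that $\sqrt p$ has a square-integrable weak gradient, with $J=4\int\nabla\sqrt p\,(\nabla\sqrt p)^Tdy$. For $p_a(y)=p(y-a)$, we then have $\sqrt{p_a}-\sqrt p=-(a,\nabla\sqrt p)+o(|a|)$ in $L^2(dy)$.

As $a\to0$, the functions $\varphi\sqrt{p_a}$ are bounded in $L^2(dy)$ by condition 3, and converge locally in measure to $\varphi\sqrt p$. They therefore converge weakly. From

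$$\psi(a)-\psi(0)=\int\varphi\,(\sqrt{p_a}+\sqrt p)(\sqrt{p_a}-\sqrt p)\,dy$$

we get $\psi'(0)=-\int\varphi\,\nabla p^Tdy$. For $\varphi=-J^{-1}\nabla\ln p$ this equals $I$, while $\psi_2(0)=J^{-1}$. Thus $D=J^{-1}$. ∎

**4. Proof of Theorem 3.** The error $\Delta_j=\theta_j-\theta^*$ satisfies

$$\Delta_{j+1}=(I-\gamma_jx_jx_j^T)\Delta_j+\gamma_j\xi_jx_j.$$

Given the inputs, $\Delta_j$ is linear in $\Delta_0,\xi_0,\dots,\xi_{j-1}$, so the conditional mean of $\xi_j\Delta_j$ is zero. Moreover, $x_j$ is independent of $\Delta_j$. If $\lambda$ is the least eigenvalue of $B$, then $u_j=\mathbf M|\Delta_j|^2$ satisfies

$$u_{j+1}\le(1-2\lambda\gamma_j+\gamma_j^2\mathbf M|x_0|^4)u_j+\gamma_j^2\sigma^2\operatorname{tr}B.$$

For large $j$, the right side is at most $(1-\lambda\gamma_j)u_j+C\gamma_j^2\le\max(u_j,C\gamma_j/\lambda)$. Thus $u_j$ is bounded, and Lemma 1 gives $\sum_{j<k}u_j=o(k)$.

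Now write the recursion as

$$\Delta_{j+1}=\Delta_j-\gamma_j(B\Delta_j+\chi_j-\omega_j),\qquad\chi_j=(x_jx_j^T-B)\Delta_j,\qquad\omega_j=\xi_jx_j.$$

The $\omega_j$ are orthogonal, with covariance $\sigma^2B$. The $\chi_j$ are orthogonal because $x_j$ is independent of $(\Delta_j,\chi_i)$ for $i<j$. Also $\mathbf M|\chi_j|^2\le Cu_j$, so $\|\bar\chi_k\|_2=o(k^{-1/2})$. Lemma 2 with $\eta_j=\chi_j-\omega_j$ gives

$$\|\hat\theta_k-\theta^*-B^{-1}\bar\omega_k\|_2=o(k^{-1/2}),$$

and (11) follows as in item 2. ∎

**5. An example concerning the conditions of Theorem 2.** The example rests on the known bias caused by curvature of the gradient (compare [10]). Take $N=1$, $\varphi(y)=y$, independent standard normal noise, $x_0=0$, and

$$f'(x)=x+h(x),\qquad h(x)=\frac{|x|^{1+s}}{4(1+|x|^s)},\qquad\gamma_j=(j+1)^{-\beta},$$

where $0<s\le1$ and $0<\beta<1/(1+s)$. Then $x^*=0$, $h$ is continuously differentiable, and $|h'|\le1/4$.

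The derivation of (A.5) used neither (8) nor the rate at which $\gamma_j\to0$. Since $\gamma_{j+1}/\gamma_j=1+o(\gamma_j)$, induction in (A.5) gives $u_j=O(\gamma_j)$, that is, $\mathbf Mx_j^4=O(\gamma_j^2)$. Induction in the inequality

$$\mathbf Mx_{j+1}^2\ge(1-3\gamma_j)\mathbf Mx_j^2+\gamma_j^2$$

gives $\mathbf Mx_j^2\ge c_1\gamma_j$ for $j\ge1$, with $c_1>0$. By the Paley–Zygmund inequality, the probability that $x_j^2\ge c_1\gamma_j/2$ is bounded away from zero. Hence $\mathbf Mh(x_j)\ge c_2\gamma_j^{(1+s)/2}$ for $j\ge1$, with $c_2>0$.

The identity (A.4) holds with $z_j=y_j$ and $\Delta_j=x_j$. Take its mean, and use $|\mathbf Mx_j|=O(j^{-\beta/2})$ and $\delta_j=O(j^{\beta-1})$. This gives $\sum_{j<k}\mathbf M(x_j+h(x_j))=O(k^{\beta/2})$. Therefore, for some $c_3>0$ and all large $k$,

$$-\mathbf M\hat x_k\ge c_3k^{-\beta(1+s)/2}-Ck^{\beta/2-1}.$$

Since $\beta(1+s)/2<1/2<1-\beta/2$, it follows that $kV_k\to\infty$.

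For $s=1/4$ and $\beta=3/4$, all the conditions of Theorem 2 hold except (8). For $s=1$ and any $\beta<1/2$, all hold except $\gamma_k=o(k^{-1/2})$.

## LITERATURE CITED

1. B. T. Polyak, "New method of stochastic approximation type," Autom. Remote Control, 51, No. 7, 937–946 (1990).
2. D. Ruppert, "Efficient estimations from a slowly convergent Robbins–Monro process," Technical Report 781, School of Operations Research and Industrial Engineering, Cornell University (1988).
3. B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," SIAM J. Control Optim., 30, No. 4, 838–855 (1992).
4. S. Chewi, Lectures on Optimization, Sec. 12.3, arXiv:2605.07006 (2026).
5. B. Butyrin, E. Moulines, A. Naumov, and S. Samsonov, "Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation," arXiv:2611.15442 (2026).
6. F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," in: Advances in Neural Information Processing Systems 24 (2011).
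7. G. Fort, "Central limit theorems for stochastic approximation with controlled Markov chain dynamics," arXiv:1309.3116 (2013).
8. M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in: Proc. 20th International Conference on Machine Learning (2003).
9. S. Gadat and F. Panloup, "Optimal non-asymptotic bound of the Ruppert–Polyak averaging without strong convexity," arXiv:1709.03342 (2017).
10. D. Belomestny, A. Naumov, and S. Samsonov, "Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent," arXiv:2611.01155 (2026).
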